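# On error bounds under the relaxed Mangasarian–Fromovitz constraint qualification: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** For a finite system of continuously differentiable equalities and inequalities in $\mathbb R^n$, the relaxed Mangasarian–Fromovitz constraint qualification is known to imply a local error bound. We give a short proof that uses a quadratic penalty, the mean value theorem and the formula for an orthogonal projector. It needs no implicit function or constant rank theorem, no theorem of the alternative, no estimate of Lagrange multipliers and no previously known error bound. The Abadie condition and the well-posedness of the constraint qualification follow in a few lines.

**Keywords** Nonlinear programming · Constraint qualifications · Error bounds · Constant rank of the subspace component · Quadratic penalty

**Mathematics Subject Classification** 49K40 · 90C30 · 90C31

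## 1 Introduction

This note concerns the distance to the solution set

$$C=\{x\in\mathbb R^n \mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le 0,\ i\in I_2\} \tag{1}$$

of a constraint system with finite disjoint index sets $I_1$ and $I_2$, either of which may be empty. Throughout, a point $\bar x\in C$ is fixed, all $f_i:\mathbb R^n\to\mathbb R$ are continuously differentiable near $\bar x$, and the norm is Euclidean. The violation of the constraints is measured by

$$\rho(x):=\max\{0;\ |f_i(x)|,\ i\in I_1;\ f_i(x),\ i\in I_2\}.$$

**Definition 1** System (1) has the *error bound property* at $\bar x$ if, for some $\alpha>0$, the inequality $d(x,C)\le\alpha\rho(x)$ holds in a neighbourhood of $\bar x$.

Robinson [15] derived this property from the Mangasarian–Fromovitz constraint qualification (MFCQ). We work with the weaker *relaxed Mangasarian–Fromovitz constraint qualification* (RMFCQ), which originates with Minchenko and Stakhovski [13]. Kruger, Minchenko and Outrata [10] showed that it coincides with the *constant rank of the subspace component* condition of Andreani et al. [4].

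The error bound under RMFCQ was obtained for twice differentiable functions in [4, Theorem 5.5], and for functions with locally Lipschitz gradients in [10, Theorem 4]. Guo, Zhang and Lin [7] then showed that continuous differentiability suffices, answering a question raised in [10]. We prove the theorem in this last form. The statement is theirs, and the contribution here is the proof.

The proof in [10] bounds the Lagrange multipliers of the problem of projecting onto $C$. It rests on three substantial results:

- RMFCQ implies the Abadie condition [10, Theorem 1], which is proved with the inverse and implicit function theorems.
- The index set occurring in RMFCQ is locally constant on $C$ [4, Lemma 5.3].
- Bounded multipliers of the projection problems give an error bound [14, Theorem 2].

Another established approach rewrites the system locally so that it satisfies MFCQ; see Lu [11], Andreani et al. [3] and, in connection with error bounds, Andreani, da Rosa and Secchin [1]. To get the error bound this way, one has to justify the rewriting, for which the usual tool is the constant rank theorem. One then has to apply Robinson's theorem and compare the residuals of the two systems. (The full texts of [1] and [7] were not available to the present author, who relies on their abstracts and on the account of [1] in [2].)

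The proof below uses none of these steps. It estimates the distance to the smaller set $D\subset C$ on which the inequalities occurring in RMFCQ hold as equalities. That $C$ and $D$ agree near $\bar x$ is known from [4], but here it is a consequence of the estimate rather than an ingredient.

The individual devices are classical. Replacing the implicit function theorem by a quadratic penalty is McShane's method for the multiplier rule [12]; see also [8]. Linearizing the constraints between a point and its projection appears in [14], and passing to a limiting direction when an error bound fails appears, e.g., in [6]. The use of rank conditions as continuity properties, to pass to the limit in approximate stationarity conditions, is the theme of [4,5].

Section 2 recalls RMFCQ and defines $D$. The error bound is proved in Sect. 3. In Sect. 4 we deduce the Abadie condition and well-posedness. No result from the cited papers is used in the proofs.

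## 2 The relaxed constraint qualification

For $x\in C$ near $\bar x$, write $I_2(x):=\{i\in I_2\mid f_i(x)=0\}$ and

$$\begin{aligned}
\Gamma_C(x)&:=\{u\in\mathbb R^n\mid \langle\nabla f_i(x),u\rangle=0,\ i\in I_1;\ \langle\nabla f_i(x),u\rangle\le0,\ i\in I_2(x)\},\\
I_2^0(x)&:=\{i\in I_2(x)\mid \langle\nabla f_i(x),u\rangle=0\ \text{ for all } u\in\Gamma_C(x)\}.
\end{aligned}$$

The constraints active at $\bar x$ fall into two groups:

$$J:=I_1\cup I_2^0(\bar x),\qquad K:=I_2(\bar x)\setminus I_2^0(\bar x).$$

**Definition 2** [10, Definition 6′] *RMFCQ* holds at $\bar x$ if the rank of $\{\nabla f_i(x),\ i\in J\}$ is the same for all $x$ in some neighbourhood of $\bar x$.

As noted in [10], there is always a vector $z$ with

$$\langle\nabla f_i(\bar x),z\rangle=0,\quad i\in J;\qquad \langle\nabla f_i(\bar x),z\rangle<0,\quad i\in K. \tag{2}$$

To obtain it, choose for each $i\in K$ a vector $z_i\in\Gamma_C(\bar x)$ with $\langle\nabla f_i(\bar x),z_i\rangle<0$, and add these vectors. The empty sum is $0$.

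Fix a closed ball $U$ centred at $\bar x$, so small that all $f_i$ are continuously differentiable on an open set containing $U$, and $f_i<0$ on $U$ for $i\in I_2\setminus I_2(\bar x)$. Put

$$D:=\{x\in U\mid f_i(x)=0,\ i\in J;\ f_i(x)\le0,\ i\in K\}.$$

Then $D$ is compact and $\bar x\in D\subset C$.

## 3 RMFCQ and the error bound property

**Theorem 1** *Let the functions $f_i$ be continuously differentiable near $\bar x\in C$, and let RMFCQ hold at $\bar x$. Then there is an $\alpha>0$ such that*

$$d(x,C)\le d(x,D)\le\alpha\rho(x)\quad\text{for all } x \text{ near } \bar x. \tag{3}$$

The rank assumption enters only through the following fact of linear algebra. Let $Q(x)$ be the orthogonal projector onto the subspace

$$L(x):=\{u\in\mathbb R^n\mid\langle\nabla f_i(x),u\rangle=0,\ i\in J\}.$$

**Lemma 1** *If RMFCQ holds at $\bar x$, then $Q$ is continuous at $\bar x$.*

*Proof* Let $r$ be the constant rank. If $r=0$, then $Q(x)$ is the identity near $\bar x$. Otherwise, choose $r$ indices in $J$ whose gradients at $\bar x$ are linearly independent, and let $G(x)$ have the corresponding gradients at $x$ as columns. Near $\bar x$ these columns remain independent, so by RMFCQ they form a basis of $L(x)^\perp$. Hence $Q(x)=\mathrm{Id}-G(x)\big(G(x)^TG(x)\big)^{-1}G(x)^T$, which is continuous. □

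*Proof of Theorem 1* The first inequality holds because $D\subset C$. If the second fails for every $\alpha$, there are points $x_k\to\bar x$ with

$$t_k:=d(x_k,D)>k\rho(x_k).$$

In particular, $0<t_k\le\|x_k-\bar x\|\to0$ and $\rho(x_k)/t_k\to0$.

*Step 1: penalization.* The function

$$P(y):=\sum_{i\in J}f_i(y)^2+\sum_{i\in K}\max\{f_i(y),0\}^2$$

is continuously differentiable on $U$, zero on $D$ and positive on $U\setminus D$. For large $k$, the closed ball of radius $t_k/2$ about $x_k$ lies in $U\setminus D$. We can therefore choose $c_k\ge k$ such that $c_kP>t_k^2$ on this ball.

Let $y_k$ minimize $\|y-x_k\|^2+c_kP(y)$ over $y\in U$. Comparison with a point of $D$ nearest to $x_k$ gives

$$\|y_k-x_k\|^2+c_kP(y_k)\le t_k^2.$$

It follows that $t_k/2<\|x_k-y_k\|\le t_k$, so $y_k\to\bar x$, and that

$$|f_i(y_k)|\le t_k/\sqrt k,\quad i\in J. \tag{4}$$

After passing to a subsequence, $y_k$ is interior to $U$, the set $A:=\{i\in K\mid f_i(y_k)>0\}$ does not depend on $k$, and

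$$v_k:=(x_k-y_k)/t_k\to v\ne0.$$

The gradient of the minimized function vanishes at $y_k$, that is,

$$v_k=\frac{c_k}{t_k}\sum_{i\in J\cup A}f_i(y_k)\nabla f_i(y_k). \tag{5}$$

*Step 2: linearization.* By the mean value theorem and the continuity of the gradients,

$$\langle\nabla f_i(\bar x),v\rangle=\lim_{k\to\infty}\frac{f_i(x_k)-f_i(y_k)}{t_k}$$

for every $i$. Using $\rho(x_k)/t_k\to0$, together with (4) for $i\in J$ and with $f_i(y_k)>0$ for $i\in A$, we get

$$\langle\nabla f_i(\bar x),v\rangle=0,\quad i\in I_1;\qquad \langle\nabla f_i(\bar x),v\rangle\le0,\quad i\in I_2^0(\bar x)\cup A. \tag{6}$$

By (2) and (6), $v+sz\in\Gamma_C(\bar x)$ for large $s$. The definition of $I_2^0(\bar x)$ gives $\Gamma_C(\bar x)\subset L(\bar x)$. Since $z\in L(\bar x)$ as well, we have $v\in L(\bar x)$.

*Step 3: contradiction.* Put $w:=v+\varepsilon z\in L(\bar x)$, where $\varepsilon>0$ is so small that $\langle v,w\rangle>0$. By (2) and (6), $\langle\nabla f_i(\bar x),w\rangle<0$ for $i\in A$. By Lemma 1, $w_k:=Q(y_k)w\to w$.

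Take the inner product of (5) with $w_k$. The terms with $i\in J$ vanish because $w_k\in L(y_k)$. The terms with $i\in A$ are negative for large $k$. Thus $\langle v_k,w_k\rangle\le0$, and in the limit $\langle v,w\rangle\le0$. This contradicts the choice of $\varepsilon$. □

*Remark 1* The reason for working with $D$ is the two-sided estimate (4). A penalty for the original system would bound $f_i(y_k)$, $i\in I_2^0(\bar x)$, only from above, whereas (6) needs a bound from below. At $x_k$ the situation is reversed: only an upper bound is needed, and the original residual $\rho$ supplies it. The coefficients in (5) never have to be estimated.

Estimate (3) is a strictly stronger property than the one in Definition 1.

*Example 1* In $\mathbb R^2$, consider the inequalities $f_1(x):=x_2\le0$ and $f_2(x):=-x_1^2-x_2\le0$ at $\bar x=0$. Adjusting $x_2$ alone shows that $d(x,C)\le\rho(x)$ for all $x$. Here $J=\{1,2\}$ and $D=\{0\}$, so (3) fails at the feasible points $(t,0)$, $t\ne0$. RMFCQ fails too: the two gradients have rank 2 at these points and rank 1 at $\bar x$. △

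## 4 Abadie condition and well-posedness

The *tangent cone* $T_C(x)$ consists of the limits of sequences $u_k$ such that $x+t_ku_k\in C$ for some $t_k\downarrow0$. The three parts of the next theorem recover, in order, Theorem 1, Lemma 1 and Theorem 3 of [10]; the lemma is due to Andreani et al. [4]. The passage from an error bound to (i) is standard, cf. [9, Proposition 1].

**Theorem 2** *Under the assumptions of Theorem 1, the following hold for all $x\in C$ near $\bar x$, including $x=\bar x$:*

(i) $T_C(x)=\Gamma_C(x)$;

(ii) $I_2^0(x)=I_2^0(\bar x)$;

(iii) *RMFCQ holds at $x$.*

*Proof* Choose an open neighbourhood $V\subset U$ of $\bar x$ on which (3) holds, the rank in Definition 2 is constant, and

$$\langle\nabla f_i(x),Q(x)z\rangle<0,\quad i\in K. \tag{7}$$

The last requirement can be met by (2) and Lemma 1. Let $x\in C\cap V$. Since $\rho(x)=0$, estimate (3) gives $x\in D$. Hence $I_2^0(\bar x)\subset I_2(x)\subset I_2(\bar x)$.

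If $u\in\Gamma_C(x)$, then $\rho(x+tu)=o(t)$ as $t\downarrow0$. By (3), there are vectors $u_t\to u$ such that

$$x+tu_t\in D\quad\text{for all small } t>0. \tag{8}$$

(i) As $D\subset C$, relation (8) shows that $\Gamma_C(x)\subset T_C(x)$. The reverse inclusion follows from the first order expansion of the equality and active inequality constraints at $x$.

(ii) Let $i\in I_2^0(\bar x)$. Since $f_i$ vanishes on $D$, relation (8) yields $\langle\nabla f_i(x),u\rangle=0$ for every $u\in\Gamma_C(x)$. Thus $i\in I_2^0(x)$. Every other index in $I_2(x)$ belongs to $K$. By (7), the vector $Q(x)z\in L(x)$ lies in $\Gamma_C(x)$ and shows that no such index is in $I_2^0(x)$.

(iii) This follows from (ii) and the constancy of the rank on $V$. □
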